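\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,bm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asp}[theorem]{Assumption}
\newdefinition{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\sos}{SOS}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}

\title{Limited Liability Can Force Large Semidefinite Blocks in Exact Formulations of Sparse Distributionally Robust Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobayashi, Takano and Nakata select $k$ out of $N$ assets under a moment-based ambiguity set.
For returns with unrestricted support, they use matrix completion to shrink the semidefinite blocks of their lower-level problem from order $N+1$ to order $k+1$.
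We prove that no comparable reduction exists in general under limited liability, that is, when returns cannot fall below $-100\%$.
For all $N\ge k\ge 11$ and $L\ge1$, we construct a positive definite covariance matrix, a concave utility with at most $L$ linear pieces, and a selection of $k$ assets such that every exact semidefinite formulation of the lower-level objective function has a block of order at least $\min\{N,L\}/17000$.
The formulation may use any finite number of blocks and auxiliary variables.
Order $\min\{N,L\}+1$ always suffices, so this worst-case bound is tight up to a constant factor.
\end{abstract}

\begin{keyword}
Portfolio optimization \sep Distributionally robust optimization \sep Limited liability \sep Matrix completion \sep Semidefinite extension degree
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
An investor rarely knows the distribution of asset returns.
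Distributionally robust portfolio optimization therefore evaluates a portfolio under the least favorable distribution that is compatible with the available information.
In the model of \citet{DY}, this information consists of a support, an ellipsoid containing the mean, and an upper bound on the second moments.
For a piecewise-linear concave utility and a polyhedral support, the model is a semidefinite optimization (SDO) problem.
Its blocks have order $N+1$, where $N$ is the number of investable assets.

Large blocks are expensive, and several ways of shrinking them are known.
\citet{Popescu} showed that mean-covariance problems with unrestricted support reduce to univariate problems.
For polyhedral supports, \citet{Cheramin} studied approximations based on principal components.
\citet{Jiang} bounded the rank of optimal matrices in terms of the number $L$ of linear pieces and derived smaller nonconvex formulations.

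The closest work to ours is that of \citet{KTN}, who allow at most $k$ assets to be held.
Their cutting-plane algorithm, which builds on \citet{BCW}, solves a lower-level SDO problem for each selection of assets that it visits.
Using matrix completion \citep{Fukuda}, they proved that the unselected assets can be removed from this problem.
The blocks then have order $k+1$ whatever the value of $N$, and this is what makes their algorithm scale.

That theorem takes the support to be $\mathbb R^N$, so the worst-case distribution may let a share lose more than its price.
We ask whether some reduction survives when limited liability is imposed.
We allow any exact semidefinite formulation, whether or not it comes from matrix completion.

The smallest attainable block order is the semidefinite extension degree of \citet{Averkov}.
The lower bounds of \citet{Fawzi19}, \citet{Averkov} and \citet{Saunderson} rest on neighborly configurations of points.
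For a convex set of dimension $k$, such configurations cannot certify more than $\lfloor k/2\rfloor+1$.
This order suffices for closed convex semialgebraic sets in the plane and for closed convex hulls of semialgebraic curves \citep{Sch21,Sch24}.
The epigraph of our lower-level objective has dimension $k$, so neighborliness cannot detect a dependence on $N$.
We start instead from arguments that \citet{Sch18}, \citet{Fawzi21} and \citet{BKT} used to show that certain sets have no semidefinite formulation at all, and we make them quantitative.

We obtain the following results.
\begin{itemize}
\item Under limited liability, for all $N\ge k\ge11$ and $L\ge1$, the block order needed in the worst case lies between $\min\{N,L\}/17000$ and $\min\{N,L\}+1$ (Theorem~\ref{thm:main}).
For $L\ge N$, the unreduced order $N+1$ is thus optimal up to a constant factor, even if only eleven assets are held.
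Binary variables do not help (Corollary~\ref{cor:mi}).
\item We exhibit cones of quartic polynomials, inside one space of dimension ten, that have a formulation with a single block of order $24m+3$ and none whose blocks all have order below $m/40$, for every even $m\ge40$ (Theorem~\ref{thm:cone}).
\item We show that limited liability of the \emph{unselected} assets can encode these cones, and other sum-of-squares cones, in the worst-case loss of the selected ones.
The number of assets is linear in the number of points needed to interpolate the squares (Theorem~\ref{thm:embed}).
\end{itemize}

Section~\ref{sec:form} defines the model and the block order.
Section~\ref{sec:cone} treats the quartic cones, and Section~\ref{sec:market} transfers the bound to portfolios.
Section~\ref{sec:concl} discusses the scope of the result.
The longer proofs are in the appendices.

\paragraph*{Notation}
We write $[N]\coloneqq\{1,\dots,N\}$.
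The symbols $\bm0$, $\bm1$, $\bm e_i$, $\bm O$ and $\bm I$ denote the zero, all-ones and unit vectors and the zero and identity matrices.
Inequalities between vectors are entrywise, $\succeq$ is the semidefinite order, $\bullet$ is the trace inner product, and $\circ$ is the entrywise product.
For a linear space $U$ of functions, $\sos(U)$ is the cone of finite sums of squares of members of $U$.
A vector in $\mathbb R^J$ is regarded as a function on $[J]$.

\section{Problem formulation}\label{sec:form}

\subsection{Portfolio model with limited liability}
Let $\mathcal D$ be the set of distributions of a return vector $\tilde{\bm\xi}\in\mathbb R^N$ such that
\begin{gather}
(\mathbb E[\tilde{\bm\xi}]-\hat{\bm\mu})^\top\hat{\bm\Sigma}^{-1}(\mathbb E[\tilde{\bm\xi}]-\hat{\bm\mu})\le\kappa_1,\qquad
\mathbb E[(\tilde{\bm\xi}-\hat{\bm\mu})(\tilde{\bm\xi}-\hat{\bm\mu})^\top]\preceq\kappa_2\hat{\bm\Sigma},\label{eq:moments}\\
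\tilde{\bm\xi}\ge-\bm1\quad\text{almost surely}.\label{eq:ll}
\end{gather}
Condition~\eqref{eq:ll} is our only change to the model of \citet{KTN}.

\begin{asp}\label{asp}
$\kappa_1>0$, $\kappa_2\ge1$, $\hat{\bm\mu}>-\bm1$ and $\hat{\bm\Sigma}\succ\bm O$.
\end{asp}

For the utility $u(y)=\min_{\ell\in[L]}\{a^{(\ell)}y+b^{(\ell)}\}$, the worst-case expected loss of a portfolio $\bm x$ is
\[
R(\bm x)\coloneqq\sup_{F\in\mathcal D}\mathbb E_F[-u(\tilde{\bm\xi}^\top\bm x)].
\]
Let $\mathcal Z_N^k$ be the set of vectors in $\{0,1\}^N$ with $k$ ones, and let $\gamma>0$.
For a selection $\bm z\in\mathcal Z_N^k$, the lower-level problem minimizes $\theta$ over the epigraph
\[
\mathcal E(\bm z)\coloneqq\Bigl\{(\bm x,\theta)\Bigm|\bm0\le\bm x\le\bm z,\ \bm1^\top\bm x=1,\ \theta\ge\tfrac1{2\gamma}\bm x^\top\bm x+R(\bm x)\Bigr\}.
\]
The cardinality-constrained problem minimizes $\theta$ over the union of these sets.

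\subsection{Block order of exact formulations}
An \emph{exact formulation} of a convex set $\mathcal A$ describes it as an affine image of the solution set of finitely many linear matrix inequalities and linear equations.
The \emph{semidefinite extension degree} $\sxdeg(\mathcal A)$ is the least $d$ for which all the matrices can have order at most $d$.
It is at least one unless $\mathcal A$ is an affine space, and it is at most two for second-order cones.
We use the following facts from \citet[Lemma~1.4, Corollary~1.9, Proposition~1.6 and Remark~2.12 of the arXiv version]{Sch21}.

\begin{lemma}[Scheiderer]\label{lem:sch}
Let $d\ge1$, and let $\mathcal A$ and $\mathcal B$ be convex sets with $\sxdeg\le d$.
Let $P(\mathcal A)$ be the cone of affine functions that are nonnegative on $\mathcal A$.
\begin{enumerate}
\item[(a)] Affine images and affine preimages of $\mathcal A$, and the set $\mathcal A\cap\mathcal B$, have $\sxdeg\le d$.
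\item[(b)] $\sxdeg(P(\mathcal A))\le d$.
\item[(c)] The convex hull of $\mathcal A\cup\mathcal B$ has $\sxdeg\le\max\{2,d\}$.
\item[(d)] If $\mathcal A$ is closed, there are linear spaces $U_1,\dots,U_r$ of semialgebraic functions on $\mathcal A$, each of dimension at most $d$, such that every member of $P(\mathcal A)$, restricted to $\mathcal A$, lies in $\sos(U_1)+\dots+\sos(U_r)$.
\end{enumerate}
\end{lemma}

\subsection{Upper bounds}
A \emph{scenario family} is a list $(\eta^{(\ell)},\bm\xi^{(\ell)})_{\ell\in[L]}$ of probabilities and return vectors that defines a distribution in $\mathcal D$.
Its \emph{value} at $\bm x$ is
\begin{equation}\label{eq:value}
-\sum_{\ell}\eta^{(\ell)}\bigl(a^{(\ell)}\bm x^\top\bm\xi^{(\ell)}+b^{(\ell)}\bigr).
\end{equation}
Let $\mathcal W$ be the set of lists $(\eta^{(\ell)},\bm\beta^{(\ell)})_\ell$, with $\bm\beta^{(\ell)}=\eta^{(\ell)}\bm\xi^{(\ell)}$, that come from scenario families.
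The value is linear on $\mathcal W$.
The next lemma uses only standard arguments.

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{asp}, the set $\mathcal W$ is compact and convex, and $R(\bm x)$ is the maximum of \eqref{eq:value} over $\mathcal W$.
Moreover, $\sxdeg(\mathcal E(\bm z))\le\min\{N,L\}+1$ for every $\bm z\in\mathcal Z_N^k$.
\end{lemma}
\begin{proof}
See \ref{app:upper}.
\end{proof}

\begin{remark}
The completion of \citet{KTN} extends each scenario from the selected assets (index~1) to the others (index~2) by the regression
$\bm\xi_2=\hat{\bm\mu}_2+\bm\Psi(\bm\xi_1-\hat{\bm\mu}_1)$, where $\bm\Psi=\hat{\bm\Sigma}_{21}\hat{\bm\Sigma}_{11}^{-1}$.
It preserves \eqref{eq:moments} and does not involve $\bm x$.
Without \eqref{eq:ll}, it therefore gives an exact formulation of $\mathcal E(\bm z)$ with blocks of order $k+1$.
It also preserves \eqref{eq:ll} if $\bm\Psi$ is entrywise nonnegative and $\bm\Psi(\bm1+\hat{\bm\mu}_1)\le\bm1+\hat{\bm\mu}_2$.
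In general it does not, and the question is whether anything can replace it.
\end{remark}

\section{A linear lower bound for cones of quartics}\label{sec:cone}

\subsection{The cones}
Let $X\coloneqq\{(t,w)\in\mathbb R^2\mid t>0\}$.
For a positive integer $m$, define the following sets of functions on $X$:
\begin{align*}
V&\coloneqq\spn\{1,\ w,\ w^2,\ w^3,\ w^4,\ t,\ t^2,\ t^2w,\ t^2w^2,\ t^4\},\\
W_m&\coloneqq\spn\{t^{i/(4m)}w^j\mid i=0,\dots,8m,\ j=0,1,2\},\\
\mathcal K_m&\coloneqq V\cap\sos(W_m).
\end{align*}
A Gram matrix describes $\mathcal K_m$ with one block of order $\dim W_m=24m+3$.
The spaces $V$ and $W_m$, and hence the cone $\mathcal K_m$, are invariant under the substitutions
\begin{equation}\label{eq:group}
p(t,w)\mapsto p\bigl(t/T,\ \rho(w-w_0)\bigr)\qquad(T,\rho>0,\ w_0\in\mathbb R).
\end{equation}

\subsection{Small blocks give sparse squares}
This invariance lets us replace the unknown functions of Lemma~\ref{lem:sch}(d) by monomials.

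\begin{lemma}\label{lem:sparse}
Suppose that $\sxdeg(\mathcal K_m)\le d$, where $d\ge1$.
Then every $p\in\mathcal K_m$ is a finite sum of squares of functions on $X$, each of which is a linear combination of at most $d$ monomials $t^\lambda w^j$ with $\lambda\in\mathbb Q$ and $j\in\{0,1,2\}$.
\end{lemma}
\begin{proof}
See \ref{app:sparse}.
\end{proof}

The proof treats $w$ by the local expansion of \citet{Sch18} and \citet{Fawzi21}.
Its treatment of $t$ is an elementary counterpart of the Hahn-series method of \citet{BKT}, whose Theorem~2.13 already links block order to the number of monomials.

Lemma~\ref{lem:sparse} bounds neither the exponents nor the number of squares.
We therefore need an inequality that is independent of the exponents and can be summed over the squares.
The following one is a discrete relative of the Remez inequalities for exponential sums \citep{BE}.

\begin{lemma}\label{lem:remez}
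Let $g(t)=\sum_{i\in[d]}c_it^{\lambda_i}$ with all $\lambda_i\ge0$, and let $t_j=t_0q^j$ with $t_0>0$ and $q>1$.
Then
\[
g(t_0)^2\le71^{2d}\sum_{j=12d}^{13d-1}g(t_j)^2 .
\]
\end{lemma}
\begin{proof}
See \ref{app:remez}.
\end{proof}

We apply the two lemmas to the quartic
\begin{equation}\label{eq:Q}
Q_m(t,w)\coloneqq(w^2+1-27^mt^2)^2-1+3\cdot16^m(t+t^4)\in V.
\end{equation}
Write $Q_m$ as a sum of squares, and consider the coefficients of $w$ in the functions being squared.
Their squares must sum to about two near $t=0$, but must be exponentially small in $m$ near $t=1$.
Such a fall is possible with $O(m)$ monomials, and Lemma~\ref{lem:remez} shows that it requires $\Omega(m)$.

\begin{theorem}\label{thm:cone}
For every even $m\ge40$, we have $m/40\le\sxdeg(\mathcal K_m)\le24m+3$.
\end{theorem}
\begin{proof}
See \ref{app:cone}.
\end{proof}

\section{Limits to reducing the lower-level SDO problem}\label{sec:market}
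Fix a subspace $\mathcal U\subseteq\mathbb R^J$ and vectors $\bm f_1,\dots,\bm f_n\in\mathbb R^J$, and put
\begin{equation}\label{eq:C}
\mathcal C\coloneqq\Bigl\{\bm y\in\mathbb R^n\Bigm|\bm y\ge\bm0,\ \sum_{i\in[n]}y_i\bm f_i\in\sos(\mathcal U)\Bigr\}.
\end{equation}
We build a market in which the worst-case distributions for one asset encode the dual cone of $\sos(\mathcal U)$.
Semidefinite systems have been encoded in the optimal faces of other structured problems, for example Max-Cut relaxations \citep{BCN}.
Here we have only one support inequality per asset, the covariance matrix must be nonsingular, and the number of assets must stay linear in $J+n$.

\subsection{Construction of the market}\label{sec:construct}
Let $\kappa_1>0$ and $\kappa_2\ge1$ be given.
Put $H\coloneqq2J+n$ and $M\coloneqq J+H+3$.
The market has a \emph{base asset} numbered $0$, \emph{label assets} numbered $1,\dots,M+1$, and $H$ \emph{coupled assets}.
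We identify $\mathbb R^H$ with the vectors supported on the coupled assets.
The utility pieces and the scenarios are numbered $0,\dots,M$.
Thus
\begin{equation}\label{eq:size}
N=5J+2n+5,\qquad L=3J+n+4.
\end{equation}
The label assets will fix the probabilities of the scenarios, and the coupled assets will carry the cone.

\paragraph*{Auxiliary vectors}
For $\ell\in[M]$ and a number $K>M$, define vectors in $\mathbb R^3$ by
\begin{align*}
\bm q_\ell&\coloneqq(\ell,\ 1,\ \sqrt{1+\ell^2})^\top,&\bm p_\ell&\coloneqq(-\ell,\ -1,\ \sqrt{1+\ell^2})^\top,\\
\bm p_0&\coloneqq(-2K,\ 0,\ 0)^\top,&\bm p_{M+1}&\coloneqq(2(K-M),\ -2,\ 0)^\top-\textstyle\sum_{i\in[M]}\bm p_i.
\end{align*}
For $i,\ell\in[M]$, the Cauchy--Schwarz inequality gives $\bm p_i^\top\bm q_\ell\ge0$, with equality exactly when $i=\ell$.
Take $K$ so large that also $\bm p_{M+1}^\top\bm q_\ell>0$ for all $\ell\in[M]$.
Let $\bm P\in\mathbb R^{3\times N}$ have columns $\bm p_0,\dots,\bm p_{M+1}$, followed by $H$ zero columns.

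Any three of the $\bm q_\ell$ are linearly independent, since $\sqrt{1+\ell^2}$ is strictly convex in $\ell$.
Hence there are unique vectors $\bm\tau^{(1)},\dots,\bm\tau^{(M)}\in\mathbb R^J$ such that
\begin{equation}\label{eq:tau}
\bm\tau^{(j)}=-\bm e_j\ \ (j\in[J]),\qquad\bm\tau^{(J+i)}=\bm0\ \ (i\in[H]),\qquad\sum_{\ell\in[M]}\bm\tau^{(\ell)}\bm q_\ell^\top=\bm O.
\end{equation}
No entry $\tau^{(M)}_j$ is zero, because $\bm q_j$, $\bm q_{M-2}$ and $\bm q_{M-1}$ are independent.
Define $\bm F\in\mathbb R^{n\times J}$ and $\bm\Phi\in\mathbb R^{H\times J}$ by
\[
F_{ij}\coloneqq(\bm f_i)_j/\tau_j^{(M)},\qquad\bm\Phi^\top\coloneqq\begin{pmatrix}\bm I&-\bm I&\bm F^\top\end{pmatrix}.
\]

\paragraph*{Reference scenarios and utility}
Let $\bar{\bm\xi}^{(0)}\coloneqq\bm0$.
For $\ell\in[M]$, define $\bar{\bm\xi}^{(\ell)}\ge-\bm1$ as follows.
\begin{itemize}
\item The base asset returns $-(K-M+\ell)/K$.
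\item Label asset $\ell$ returns $0$, and all other label assets return $-1$.
\item If $\ell\le J$, the coupled assets with indices in $[2J]\setminus\{\ell,J+\ell\}$ return $-1$ and the other coupled assets return $0$.
If $J<\ell\le J+H$, all coupled assets return $-1$.
If $\ell>J+H$, they all return $0$.
\end{itemize}
Direct substitution gives
\begin{equation}\label{eq:labels}
\bm P\bar{\bm\xi}^{(\ell)}=\bm q_\ell,\qquad
(\bm e_i-\bm e_{M+1})^\top\bar{\bm\xi}^{(\ell)}=\begin{cases}1&(i=\ell)\\0&(i\ne\ell)\end{cases}\qquad(i,\ell\in[M]).
\end{equation}
The utility has slopes $a^{(\ell)}\coloneqq2K\ell$ for $0\le\ell<M$ and $a^{(M)}\coloneqq2KM+1$.
Its intercepts are
\[
b^{(\ell)}\coloneqq-a^{(\ell)}\bm e_0^\top\bar{\bm\xi}^{(\ell)}-\tfrac12\|\bm P\bar{\bm\xi}^{(\ell)}\|^2\qquad(0\le\ell\le M).
\]

\paragraph*{Mean and covariance}
For $\bm g\in\mathcal U$ and $\bm c\in\ker\bm\Phi^\top$, start from $(\bm g,\bm0,\bm0)+\bm c\in\mathbb R^H$.
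By \eqref{eq:labels}, we can add a unique combination of the vectors $\bm e_i-\bm e_{M+1}$, $i\in[M]$, so that the result $\bm\zeta(\bm g,\bm c)\in\mathbb R^N$ satisfies
\begin{equation}\label{eq:zeta}
\bigl(\bm\zeta(\bm g,\bm c)^\top\bar{\bm\xi}^{(\ell)}\bigr)_{\ell\in[M]}=(\bm g,\ \bm c,\ 0,0,0).
\end{equation}
The map $\bm\zeta$ is linear.
Let $\mathcal Y$ be the sum of its range and $\range\bm P^\top$, and let $\bm S$ be the orthogonal projector onto $\mathcal Y^\perp$.
Choose $\delta>0$ with $M\delta\le\min\{1,\kappa_1/\kappa_2\}$, and set
\[
\hat{\bm\mu}\coloneqq\bm0,\qquad\hat{\bm\Sigma}\coloneqq\frac{\delta}{\kappa_2}\Bigl(\bm S+\sum_{\ell\in[M]}\bar{\bm\xi}^{(\ell)}\bar{\bm\xi}^{(\ell)\top}\Bigr).
\]
This matrix is positive definite.
Indeed, a vector in its kernel has the form $\bm P^\top\bm\alpha+\bm\zeta(\bm g,\bm c)$ and is orthogonal to every $\bar{\bm\xi}^{(\ell)}$.
The last three scenarios give $\bm\alpha=\bm0$, and \eqref{eq:zeta} then gives $\bm g=\bm0$ and $\bm c=\bm0$.
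Hence Assumption~\ref{asp} holds.

\subsection{Worst-case distributions and the main theorem}
We call a scenario family \emph{worst} if it maximizes \eqref{eq:value} at $\bm x=\bm e_0$, the portfolio that holds only the base asset.

\begin{lemma}\label{lem:worst}
In the market of Section~\ref{sec:construct}, the following hold.
\begin{enumerate}
\item[(a)] For every worst family there is $\bm\nu\in\mathbb R^J$ such that
\begin{equation}\label{eq:family}
\eta^{(\ell)}=\delta,\qquad\bm\xi^{(\ell)}=\bar{\bm\xi}^{(\ell)}+\bm\Phi(\bm\nu\circ\bm\tau^{(\ell)})\qquad(\ell\in[M]),
\end{equation}
and $\bm\nu^\top(\bm g\circ\bm g)\ge0$ for all $\bm g\in\mathcal U$.
\item[(b)] If $\bm\nu^\top(\bm g\circ\bm g)>0$ for all nonzero $\bm g\in\mathcal U$, then some positive multiple of $\bm\nu$ arises in this way from a worst family.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:worst}.
\end{proof}

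Moving a little weight from the base asset to the $i$th of the last $n$ coupled assets detects $\bm f_i^\top\bm\nu$.
This lets us recover $\mathcal C$ from the epigraph.

\begin{theorem}\label{thm:embed}
In the market of Section~\ref{sec:construct}, let $\bm z\in\mathcal Z_N^{n+1}$ select the base asset and the last $n$ coupled assets.
Then $\sxdeg(\mathcal E(\bm z))\ge\sxdeg(\mathcal C)$ for every $\gamma>0$.
\end{theorem}
\begin{proof}
See \ref{app:embed}.
\end{proof}

Theorems~\ref{thm:cone} and~\ref{thm:embed} each lose only a constant factor, so together they give a tight bound.

\begin{theorem}\label{thm:main}
Let $N\ge k\ge11$, $L\ge1$, $\kappa_1>0$, $\kappa_2\ge1$ and $\gamma>0$.
There are a matrix $\hat{\bm\Sigma}\succ\bm O$, a nondecreasing concave utility with at most $L$ linear pieces, and a selection $\bm z\in\mathcal Z_N^k$ such that the model \eqref{eq:moments}--\eqref{eq:ll} with $\hat{\bm\mu}=\bm0$ satisfies
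\[
\frac{\min\{N,L\}}{17000}\le\sxdeg(\mathcal E(\bm z))\le\min\{N,L\}+1.
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}.
Put $N'\coloneqq\min\{N,L\}$.
If $N'\le17000$, any instance will do, because $\mathcal E(\bm z)$ is not an affine space.
Otherwise let $m$ be the largest even integer with $400m+50\le N'$.
Then $m\ge40$ and $m/40>(N'-850)/16000\ge N'/17000$.

Write $s=t^{1/(4m)}$.
All members of $V$ and of $\sos(W_m)$ are polynomials of degree at most $16m$ in $s$ and at most $4$ in $w$.
Such a polynomial is determined by its values at the $J\coloneqq80m+5$ grid points $(s,w)\in[16m+1]\times[5]$.
Let $\mathcal U\subseteq\mathbb R^J$ be the restriction of $W_m$ to this grid.

Choose ten points of $X$ whose evaluation functionals form a basis of the dual of $V$.
Let $\psi_1,\dots,\psi_{10}\in V$ be the dual basis, and let $\bm f_i$ be the restriction of $\psi_i$ to the grid.
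Then $\sum_iy_i\bm f_i\in\sos(\mathcal U)$ if and only if $\sum_iy_i\psi_i\in\mathcal K_m$.
In that case $\bm y\ge\bm0$, since the $y_i$ are values of a nonnegative function.
The cone $\mathcal C$ in \eqref{eq:C} is therefore linearly isomorphic to $\mathcal K_m$.

By \eqref{eq:size} with $n=10$, the associated market has $400m+50\le N$ assets and $240m+29\le L$ pieces.
Theorems~\ref{thm:cone} and~\ref{thm:embed} give a selection of eleven assets whose epigraph has $\sxdeg\ge m/40$.

To reach exactly $N$ assets, append zeros to $\hat{\bm\mu}$ and a diagonal block $\delta\bm I$ to $\hat{\bm\Sigma}$.
This does not change $R$ on portfolios of the old assets, because feasible distributions restrict to the old assets and extend by zero to the new ones.
Finally, add any $k-11$ assets to the selection.
The old epigraph is an affine section of the new one, so Lemma~\ref{lem:sch}(a) preserves the lower bound.
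\end{proof}

\begin{corollary}\label{cor:mi}
For the instances of Theorem~\ref{thm:main}, suppose that $\bigcup_{\bm z'\in\mathcal Z_N^k}\mathcal E(\bm z')$ has an exact formulation with blocks of order at most $d$ in which finitely many variables are required to be binary.
Then $\max\{2,d\}\ge\min\{N,L\}/17000$.
\end{corollary}
\begin{proof}
Set the weights outside the selection $\bm z$ of Theorem~\ref{thm:main} to zero, and fix the binary variables in every possible way.
This writes the convex set $\mathcal E(\bm z)$ as a finite union of convex sets with $\sxdeg\le d$.
Now apply Lemma~\ref{lem:sch}(c).
\end{proof}

\begin{remark}
The parameter $\delta$ can be arbitrarily small, so the result does not depend on high volatility.
The $2N$ vectors $\pm\sqrt N\hat{\bm\Sigma}^{1/2}\bm e_i$ have sample mean $\hat{\bm\mu}$ and sample covariance $\hat{\bm\Sigma}$.
For small $\delta$, they form a return history that itself respects limited liability.
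\end{remark}

\section{Conclusion}\label{sec:concl}
With unrestricted support, the unselected assets can be removed from the lower-level problem of \citet{KTN}.
We showed that under limited liability they can instead dictate the order of its blocks.
For every $k\ge11$, the order needed in the worst case is $\Theta(\min\{N,L\})$, the same as without a cardinality constraint.

The result concerns exact formulations of the objective function.
It does not rule out small approximate formulations, and it is not a bound on the time needed to compute one optimal value.
The constant was not optimized and gives no information at the sizes tested by \citet{KTN}.
Their experiments also use $L=3$, for which Lemma~\ref{lem:upper} gives blocks of order four, although the number of these blocks grows with $N$.

For $k\le2$, blocks of order two suffice by the planar theorem of \citet{Sch21}.
Our construction does not cover $3\le k\le10$.
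It would also be useful to know which covariance models used in practice, beyond those with suitable nonnegative regression coefficients, still admit small blocks.

\appendix

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
The value of a scenario family is at most the expected loss under its distribution.
Conversely, take $F\in\mathcal D$ and partition the outcomes according to the first piece that attains $u(\tilde{\bm\xi}^\top\bm x)$.
Replace $\tilde{\bm\xi}$ by its conditional mean on each part.
This preserves the mean and \eqref{eq:ll}, and it does not increase the second-moment matrix.
The result is a scenario family whose value is the expected loss under $F$.
Hence $R(\bm x)$ is the supremum of \eqref{eq:value} over $\mathcal W$.

Let $\bm W\in\mathbb R^{N\times L}$ have columns $\bm w_\ell\coloneqq(\kappa_2\hat{\bm\Sigma})^{-1/2}(\bm\beta^{(\ell)}-\eta^{(\ell)}\hat{\bm\mu})$.
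By the Schur complement, $\mathcal W$ is described by
\[
\bm1^\top\bm\eta=1,\quad\bm\beta^{(\ell)}\ge-\eta^{(\ell)}\bm1,\quad\|\bm W\bm1\|^2\le\frac{\kappa_1}{\kappa_2},\quad
\begin{pmatrix}\bm I&\bm W\\\bm W^\top&\Diag(\bm\eta)\end{pmatrix}\succeq\bm O.
\]
The last constraint forces $\bm\beta^{(\ell)}=\bm0$ when $\eta^{(\ell)}=0$, as required.
This set is compact and convex.

Let $\bm r_i^\top$ be the rows of $\bm W$.
Taking either Schur complement shows that the last constraint is equivalent to the solvability of each of the systems
\begin{gather*}
\sum_{\ell\in[L]}\bm Y_\ell\preceq\bm I,\qquad\begin{pmatrix}\bm Y_\ell&\bm w_\ell\\\bm w_\ell^\top&\eta^{(\ell)}\end{pmatrix}\succeq\bm O\quad(\ell\in[L]);\\
\sum_{i\in[N]}\bm Y'_i\preceq\Diag(\bm\eta),\qquad\begin{pmatrix}\bm Y'_i&\bm r_i\\\bm r_i^\top&1\end{pmatrix}\succeq\bm O\quad(i\in[N]).
\end{gather*}
Thus $\sxdeg(\mathcal W)\le\min\{N,L\}+1$.
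The epigraph of $R$ is an affine preimage of $P(\mathcal W)$, and the other constraints of $\mathcal E(\bm z)$ need only second-order cones.
Lemma~\ref{lem:sch}(a,b) completes the proof.
\qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
We use two standard facts \citep{BCR}.
A semialgebraic function on $X$ is analytic outside the zero set of some nonzero polynomial.
A univariate semialgebraic function that is not eventually zero is asymptotic to $ct^\lambda$ as $t\to\infty$, for some $c\ne0$ and $\lambda\in\mathbb Q$.

\paragraph*{A limit principle}
For each $i\in[r]$, let $b^n_{i1},\dots,b^n_{id_i}$ converge pointwise, as $n\to\infty$, to linearly independent functions $b_{i1},\dots,b_{id_i}$.
Suppose that there are numbers $c^n_{il}$ such that, at each point,
\[
p=\sum_{i\in[r]}\Bigl(\sum_lc^n_{il}b^n_{il}\Bigr)^2\qquad\text{for all large }n.
\]
The functions need only be defined at each point for large $n$.
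We claim that $p=\sum_ig_i^2$ with $g_i\in\spn\{b_{il}\}_l$.

For each $i$, choose $d_i$ points at which the evaluation matrix of the $b_{il}$ is invertible.
At these points $|\sum_lc^n_{il}b^n_{il}|\le\sqrt p$ for large $n$, so the numbers $c^n_{il}$ are bounded.
A subsequence along which they all converge proves the claim.

\paragraph*{Step 1: semialgebraic squares}
The dual cone $\mathcal K_m^*$ is closed and has $\sxdeg\le d$ by Lemma~\ref{lem:sch}(a,b).
Evaluation at a point defines a polynomial map $X\to\mathcal K_m^*$.
Apply Lemma~\ref{lem:sch}(d) to $\mathcal K_m^*$ and compose with this map.
A sum of squares from a space of dimension at most $d$ needs at most $d$ squares, so we list each space $d$ times.
We obtain spaces $U_1,\dots,U_r$ of semialgebraic functions on $X$, of dimension at most $d$, such that every member of $\mathcal K_m$ equals $\sum_ig_i^2$ with $g_i\in U_i$.

\paragraph*{Step 2: the variable $w$}
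There are $w_0\in\mathbb R$ and an interval $I=(t_*,\infty)$ such that all functions in the $U_i$ are analytic near every point of $I\times\{w_0\}$.
Define the order of $g\in U_i$ as the least $j$ for which $\partial_w^jg(\cdot,w_0)$ is not identically zero on $I$.
The functions of infinite order form a subspace $U_i^\infty$.
For each $t\in I$, they all vanish at $(t,w)$ for $w$ in a common neighborhood of $w_0$.

Choose a basis of a complement of $U_i^\infty$ that is adapted to the filtration by order.
The basis elements $b$ of order $j$ then have linearly independent leading coefficients $\beta(t)\coloneqq\partial_w^jb(t,w_0)/j!$, which are analytic and semialgebraic on $I$.
Moreover,
\[
n^jb(t,w_0+w/n)\to\beta(t)w^j\qquad\text{pointwise on }I\times\mathbb R.
\]
These limits are linearly independent.
Let $U_i'$ be their span.

Fix $p\in\mathcal K_m$ and $T>0$.
By \eqref{eq:group}, we can write $p(t/T,n(w-w_0))=\sum_ig_i^n(t,w)^2$ with $g_i^n\in U_i$.
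Hence
\[
p(t/T,w)=\sum_ig_i^n(t,w_0+w/n)^2.
\]
At each point of $I\times\mathbb R$, the components in $U_i^\infty$ contribute nothing for large $n$.
The limit principle gives, for every $T>0$,
\begin{equation}\label{eq:step2}
p(t/T,w)=\sum_ig_{i,T}(t,w)^2\quad\text{on }I\times\mathbb R,\qquad g_{i,T}\in U_i'.
\end{equation}

\paragraph*{Step 3: the variable $t$}
For fixed $i$ and $j$, consider the span of the leading coefficients $\beta$.
Each nonzero member is analytic on $I$, hence not eventually zero, and so is asymptotic to some $ct^\lambda$.
By Gaussian elimination, the span has a basis with distinct exponents $\lambda$.
For an element $\beta$ of this basis, $\beta(Tt)/\beta(T)\to t^\lambda$ as $T\to\infty$, for every $t>0$.

By \eqref{eq:step2}, we have $p(t,w)=\sum_ig_{i,T}(Tt,w)^2$ whenever $Tt\in I$.
Apply the limit principle on $X$ with $T=1,2,\dots$.
It gives $p=\sum_ig_i^2$, where each $g_i$ is a combination of at most $d$ monomials $t^\lambda w^j$.
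The highest powers of $w$ cannot cancel in a sum of squares, and $p$ has degree at most four in $w$.
Hence only $j\le2$ occurs.
\qed

\section{Proof of Lemma~\ref{lem:remez}}\label{app:remez}
Put $r_i\coloneqq q^{\lambda_i}\ge1$ and $\omega(r)\coloneqq\prod_{i\in[d]}(1-r/r_i)$.
Let $\sigma$ be the Taylor polynomial of $1/\omega$ at zero of degree $12d-1$.
Then
\[
\omega(r)\sigma(r)=1+\sum_{j=12d}^{13d-1}\pi_jr^j.
\]
The absolute values of the coefficients of $\omega$ sum to at most $2^d$.
The coefficients of $1/\omega$ are dominated by those of $(1-r)^{-d}$, so the corresponding sum for $\sigma$ is at most $\binom{13d-1}{d}\le(13e)^d$.
Hence $\sum_j|\pi_j|\le(26e)^d\le71^d$.
Finally,
\[
g(t_0)+\sum_j\pi_jg(t_j)=\sum_{i\in[d]}c_it_0^{\lambda_i}\omega(r_i)\sigma(r_i)=0.
\]
Therefore $|g(t_0)|\le71^d\max_{12d\le j<13d}|g(t_j)|$, which implies the lemma.
\qed

\section{Proof of Theorem~\ref{thm:cone}}\label{app:cone}
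The upper bound is the Gram formulation.
Write $B\coloneqq27^m$.

\paragraph*{Step 1: $Q_m\in\mathcal K_m$}
We use the polynomial
\[
\phi(v)\coloneqq(1-v)^m\sum_{j=0}^{m-1}\binom{m-1+j}{j}v^j,
\]
familiar from \citet{Daub}.
The sum is a Taylor polynomial of $(1-v)^{-m}$, so $1-\phi(v)-\phi(1-v)$ vanishes to order $m$ at both $0$ and $1$.
Its degree is below $2m$, and hence $1-\phi(v)=\phi(1-v)$.
The binomial coefficients sum to $\binom{2m-1}{m}\le4^m$, and $m$ is even.
For $v\ge0$ we therefore have
\[
0\le\phi(v)\le\bigl(4|1-v|\max\{1,v\}\bigr)^m,\qquad|1-\phi(v)|\le\bigl(4v\max\{1,v\}\bigr)^m.
\]

Put $v=t^{1/(2m)}$.
We have $4(1-v)v^2\le16/27$ for $v\le1$ and $4(v-1)/v^3\le16/27$ for $v\ge1$.
Thus $\phi\,t\le(16/27)^m$ for $t\le1$ and $\phi/t^2\le(16/27)^m$ for $t\ge1$.
It follows that, for all $t\ge0$,
\begin{equation}\label{eq:phibounds}
Bt^2\phi\le16^m(t+t^4),\qquad(1-\phi)^2\le16^mt\max\{1,t\}\le16^m(t+t^4).
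\end{equation}
Expanding the first square below verifies the identity
\[
Q_m=(w^2+1-Bt^2-\phi)^2+2\phi w^2+\bigl[3\cdot16^m(t+t^4)-2Bt^2\phi-(1-\phi)^2\bigr].
\]
Let $s=t^{1/(4m)}$, so that $v=s^2$.
The first term is the square of a member of $W_m$.
Both $\phi$ and the bracket are even polynomials in $s$ of degree at most $16m$.
They are nonnegative on $\mathbb R$, the bracket by \eqref{eq:phibounds}.
They are therefore sums of squares of polynomials in $s$ of degree at most $8m$.
Hence $Q_m\in\mathcal K_m$.

\paragraph*{Step 2: the coefficients of $w$}
Let $d\coloneqq\sxdeg(\mathcal K_m)$.
The cone is nonzero and pointed, so $d\ge1$.
Lemma~\ref{lem:sparse} gives
\[
Q_m=\sum_ig_i^2,\qquad g_i=g_{i0}(t)+g_{i1}(t)w+g_{i2}(t)w^2,
\]
where each $g_{i1}$ is a combination of at most $d$ powers of $t$.
Put $G(t)\coloneqq\sum_ig_{i1}(t)^2$.
Comparing the coefficients of $w^4$, $w^2$ and $1$ gives
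\[
\sum_ig_{i2}^2=1,\qquad G+2\sum_ig_{i0}g_{i2}=2-2Bt^2,\qquad\sum_ig_{i0}^2=Q_m(t,0).
\]
By the Cauchy--Schwarz inequality, for $t\le1$,
\begin{equation}\label{eq:Gleft}
|G(t)-2+2Bt^2|\le2\sqrt{Q_m(t,0)}\le2\sqrt{B^2t^4+6\cdot16^mt}.
\end{equation}
In particular, $G$ is bounded as $t\to0$, so no $g_{i1}$ contains a negative power of $t$.

Set $t_j\coloneqq(5/4)^{m(j/d-13)}$.
Since $(5/4)^{13}>18$, we have $t_0\le18^{-m}$ and $Bt_0^2\le12^{-m}$.
At $t_0$, the last radicand in \eqref{eq:Gleft} is at most $7(8/9)^m$, which is below $1/9$ for $m\ge40$.
Hence
\begin{equation}\label{eq:G0}
G(t_0)\ge1.
\end{equation}

Next let $(4/5)^m\le t\le1$.
Then $Bt^2\ge2$.
Put $\bar w\coloneqq\sqrt{Bt^2-1}$, so that $\bar w^2\ge Bt^2/2$.
By \eqref{eq:Q}, we have $Q_m(t,\pm\bar w)\le6\cdot16^mt$.
Since $2\bar wg_{i1}(t)=g_i(t,\bar w)-g_i(t,-\bar w)$, we obtain
\[
4\bar w^2G(t)\le2Q_m(t,\bar w)+2Q_m(t,-\bar w)\le24\cdot16^mt.
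\]
Consequently,
\begin{equation}\label{eq:Gright}
G(t)\le\frac{12}{t}\Bigl(\frac{16}{27}\Bigr)^m\le12\Bigl(\frac{20}{27}\Bigr)^m.
\end{equation}

\paragraph*{Step 3: comparison}
For $12d\le j<13d$, the point $t_j$ lies in $[(4/5)^m,1]$.
Apply Lemma~\ref{lem:remez} to each $g_{i1}$ and sum over $i$.
With \eqref{eq:G0} and \eqref{eq:Gright}, this gives
\[
1\le12d\cdot71^{2d}\,(20/27)^m\le(12\cdot71^2)^d\,(20/27)^m.
\]
Because $12\cdot71^2<20^4<(27/20)^{40}$, we conclude that $40d\ge m$.
\qed

\section{Proof of Lemma~\ref{lem:worst}}\label{app:worst}

\paragraph*{Step 1: feasibility}
Consider a distribution with mass $\delta$ at each of $M$ points satisfying \eqref{eq:ll} and the remaining mass at $\bm0$.
Suppose that it satisfies the second condition in \eqref{eq:moments}.
Then the Cauchy--Schwarz inequality gives, for every $\bm\zeta\in\mathbb R^N$,
\[
(\bm\zeta^\top\mathbb E[\tilde{\bm\xi}])^2\le M\delta\,\mathbb E[(\bm\zeta^\top\tilde{\bm\xi})^2]\le\kappa_1\bm\zeta^\top\hat{\bm\Sigma}\bm\zeta.
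\]
This is the first condition in \eqref{eq:moments}, so the distribution belongs to $\mathcal D$.
In particular, the vectors $\bar{\bm\xi}^{(\ell)}$, with probability $\delta$ for each $\ell\in[M]$ and $1-M\delta$ for $\ell=0$, form a scenario family.
We call it the reference family.

\paragraph*{Step 2: optimality conditions}
For $0\le\ell\le M$, put
\begin{align*}
s_\ell(\bm\xi)&\coloneqq\tfrac12\|\bm P\bm\xi\|^2+a^{(\ell)}\bm e_0^\top\bm\xi+b^{(\ell)}\\
&\phantom{:}=\tfrac12\|\bm P(\bm\xi-\bar{\bm\xi}^{(\ell)})\|^2+\bm\lambda^{(\ell)\top}(\bm\xi-\bar{\bm\xi}^{(\ell)}),
\end{align*}
where $\bm\lambda^{(0)}=\bm0$ and $\bm\lambda^{(\ell)}=\bm P^\top\bm q_\ell+a^{(\ell)}\bm e_0$ for $\ell\in[M]$.
For $\ell\in[M]$, the vector $\bm\lambda^{(\ell)}$ is positive on all label assets other than $\ell$, and on the base asset if $\ell=M$.
It is zero elsewhere.
Each asset on which it is positive returns $-1$ in $\bar{\bm\xi}^{(\ell)}$.
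Hence $s_\ell(\bm\xi)\ge0$ for all $\bm\xi\ge-\bm1$.

If $\ell\in[M]$ and $s_\ell(\bm\xi)=0$ with $\bm\xi\ge-\bm1$, then $\bm\xi$ agrees with $\bar{\bm\xi}^{(\ell)}$ on the label assets other than $\ell$, and $\bm P\bm\xi=\bm q_\ell$.
Since $\bm p_0$ and $\bm p_\ell$ are independent, it follows that $\bm\xi-\bar{\bm\xi}^{(\ell)}\in\mathbb R^H$.
Also, $s_0(\bm\xi)=0$ means that $\bm P\bm\xi=\bm0$.

For a scenario family, let $\bm\Delta\coloneqq\kappa_2\hat{\bm\Sigma}-\sum_{\ell=0}^M\eta^{(\ell)}\bm\xi^{(\ell)}\bm\xi^{(\ell)\top}\succeq\bm O$.
We set $\bm\xi^{(\ell)}=\bar{\bm\xi}^{(\ell)}$ when $\eta^{(\ell)}=0$.
The value of the family at $\bm e_0$ is
\[
\tfrac12\kappa_2\,\bm P^\top\bm P\bullet\hat{\bm\Sigma}-\tfrac12\bm P^\top\bm P\bullet\bm\Delta-\sum_{\ell=0}^M\eta^{(\ell)}s_\ell(\bm\xi^{(\ell)}).
\]
The two subtracted terms are nonnegative.
They vanish for the reference family, where $\bm\Delta=\delta\bm S$ and $\bm S\bm P^\top=\bm O$.
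A family is therefore worst if and only if
\begin{equation}\label{eq:opt}
\bm\Delta\bm P^\top=\bm O,\qquad s_\ell(\bm\xi^{(\ell)})=0\quad(0\le\ell\le M).
\end{equation}

\paragraph*{Step 3: proof of (a)}
Take a worst family.
By Step 2, $\bm h^{(\ell)}\coloneqq\bm\xi^{(\ell)}-\bar{\bm\xi}^{(\ell)}$ lies in $\mathbb R^H$ for $\ell\in[M]$, and
\[
\bm O=\bm\Delta\bm P^\top=\sum_{\ell\in[M]}\bigl(\delta\bar{\bm\xi}^{(\ell)}-\eta^{(\ell)}\bm\xi^{(\ell)}\bigr)\bm q_\ell^\top.
\]
Multiplying on the left by $(\bm e_i-\bm e_{M+1})^\top$ and using \eqref{eq:labels} gives $\eta^{(i)}=\delta$ for $i\in[M]$.
The same equation then becomes
\begin{equation}\label{eq:horth}
\sum_{\ell\in[M]}\bm h^{(\ell)}\bm q_\ell^\top=\bm O.
\end{equation}
Define
\begin{equation}\label{eq:CD}
\bm C\coloneqq-\sum_{\ell\in[M]}\bigl(\bar{\bm\xi}^{(\ell)}\bm h^{(\ell)\top}+\bm h^{(\ell)}\bar{\bm\xi}^{(\ell)\top}\bigr),\qquad\bm D\coloneqq\sum_{\ell\in[M]}\bm h^{(\ell)}\bm h^{(\ell)\top}.
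\end{equation}
Then $\delta(\bm S+\bm C-\bm D)\succeq\bm\Delta\succeq\bm O$, and so
\begin{equation}\label{eq:CgeD}
\bm\zeta^\top\bm C\bm\zeta\ge\bm\zeta^\top\bm D\bm\zeta\ge0\qquad(\bm\zeta\in\mathcal Y).
\end{equation}
For $\bm\zeta=\bm\zeta(\bm0,\bm c)$, Eq.~\eqref{eq:zeta} turns the first inequality into
\begin{equation}\label{eq:ctest}
2\sum_{i\in[H]}c_i\,\bm c^\top\bm h^{(J+i)}+\sum_{\ell\in[M]}(\bm c^\top\bm h^{(\ell)})^2\le0\qquad(\bm c\in\ker\bm\Phi^\top).
\end{equation}

Limited liability gives $\bm h^{(J+i)}\ge\bm0$ for $i\in[H]$.
Since $\bm\Phi^\top$ contains the blocks $\bm I$ and $-\bm I$, its kernel contains a strictly positive vector.
Using this vector in \eqref{eq:ctest} yields $\bm h^{(J+i)}=\bm0$ for all $i\in[H]$.
Now \eqref{eq:ctest} shows that every $\bm h^{(\ell)}$ is orthogonal to $\ker\bm\Phi^\top$.
Thus $\bm h^{(\ell)}=\bm\Phi\bm\chi^{(\ell)}$ for a unique $\bm\chi^{(\ell)}\in\mathbb R^J$.

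For distinct $j,j'\in[J]$, the coupled assets $j'$ and $J+j'$ return $-1$ in $\bar{\bm\xi}^{(j)}$.
Limited liability therefore gives $\pm\chi^{(j)}_{j'}\ge0$.
Hence $\bm\chi^{(j)}=-\nu_j\bm e_j$ for some $\nu_j\in\mathbb R$.
We have shown that $\bm\chi^{(\ell)}=\bm\nu\circ\bm\tau^{(\ell)}$ for $\ell\le M-3$.
The same holds for the last three scenarios, by \eqref{eq:tau}, \eqref{eq:horth} and the independence of $\bm q_{M-2},\bm q_{M-1},\bm q_M$.
This proves \eqref{eq:family}.

Whenever $\bm h^{(\ell)}=\bm\Phi(\bm\nu\circ\bm\tau^{(\ell)})$, we have $\bm\zeta(\bm g,\bm0)^\top\bm h^{(j)}=-\nu_jg_j$ for $j\in[J]$.
Together with \eqref{eq:zeta}, this gives
\begin{equation}\label{eq:Cg}
\bm\zeta(\bm g,\bm0)^\top\bm C\,\bm\zeta(\bm g,\bm0)=2\bm\nu^\top(\bm g\circ\bm g)\qquad(\bm g\in\mathcal U).
\end{equation}
By \eqref{eq:CgeD} this quantity is nonnegative, which completes (a).

\paragraph*{Step 4: proof of (b)}
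Put $\bm h^{(\ell)}\coloneqq\bm\Phi(\bm\nu\circ\bm\tau^{(\ell)})$, and define $\bm C$ and $\bm D$ by \eqref{eq:CD}.
In the reference family, replace $\bar{\bm\xi}^{(\ell)}$ by $\bar{\bm\xi}^{(\ell)}+\varepsilon\bm h^{(\ell)}$ for $\ell\in[M]$.
The vector $\bm h^{(\ell)}$ vanishes wherever $\bar{\bm\xi}^{(\ell)}$ equals $-1$, so \eqref{eq:ll} holds for small $\varepsilon>0$.
The value at $\bm e_0$ is unchanged.
By Step 1, it remains to show that
\[
\bm\Delta/\delta=\bm S+\varepsilon\bm C-\varepsilon^2\bm D\succeq\bm O\qquad\text{for small }\varepsilon>0.
\]

Let $\mathcal Y_0\coloneqq\range\bm P^\top+\{\bm\zeta(\bm0,\bm c)\mid\bm c\in\ker\bm\Phi^\top\}$.
Every $\bm\zeta\in\mathcal Y_0$ is orthogonal to all $\bm h^{(\ell)}$.
By \eqref{eq:tau}, \eqref{eq:labels} and \eqref{eq:zeta}, it also satisfies $\sum_\ell(\bm\zeta^\top\bar{\bm\xi}^{(\ell)})\bm h^{(\ell)}=\bm0$.
Hence $\bm S$, $\bm C$ and $\bm D$ all annihilate $\mathcal Y_0$, and it suffices to work on $\mathcal Y_0^\perp$.

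The kernel of $\bm S$ in that space is $\mathcal Y\cap\mathcal Y_0^\perp$.
Each of its nonzero members is congruent modulo $\mathcal Y_0$ to some $\bm\zeta(\bm g,\bm0)$ with $\bm g\ne\bm0$.
By \eqref{eq:Cg}, $\bm C$ is positive definite on this kernel.
Compactness of the unit sphere (Finsler's lemma) gives $\alpha>0$ such that $\alpha\bm S+\bm C$ is positive definite on $\mathcal Y_0^\perp$.
For small $\varepsilon>0$,
\[
\bm S+\varepsilon\bm C-\varepsilon^2\bm D=(1-\varepsilon\alpha)\bm S+\varepsilon(\alpha\bm S+\bm C-\varepsilon\bm D)\succeq\bm O.
\]
The perturbed family is therefore worst, and it corresponds to $\varepsilon\bm\nu$.
\qed

\section{Proof of Theorem~\ref{thm:embed}}\label{app:embed}
Let $\mathcal N$ be the set of vectors $\bm\nu$ that arise from worst families.
It contains $\bm0$.
By Lemma~\ref{lem:worst}(a), it lies in the dual cone of $\sos(\mathcal U)$.
If $\bm\nu$ is in that dual cone, Lemma~\ref{lem:worst}(b) applies to $\bm\nu+\varepsilon\bm1$ for every $\varepsilon>0$.
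The cone $\sos(\mathcal U)$ is closed, since it is generated by a compact subset of the hyperplane $\bm1^\top\bm f=1$.
The bipolar theorem therefore gives
\begin{equation}\label{eq:bipolar}
\sos(\mathcal U)=\{\bm f\in\mathbb R^J\mid\bm\nu^\top\bm f\ge0\ \text{ for all }\bm\nu\in\mathcal N\}.
\end{equation}

For $\bm y\in\mathbb R^n$, let $\bm x(\bm y)$ put weight $y_i$ on coupled asset $2J+i$ and weight $1-\bm1^\top\bm y$ on the base asset.
Define
\[
\varphi(\bm y)\coloneqq\tfrac1{2\gamma}\|\bm x(\bm y)\|^2+R(\bm x(\bm y)),\qquad Y\coloneqq\{\bm y\ge\bm0\mid\bm1^\top\bm y\le1\}.
\]
The function $\varphi$ is finite and convex on $\mathbb R^n$.
Its epigraph over $Y$ is affinely isomorphic to $\mathcal E(\bm z)$.

By Lemma~\ref{lem:upper} and Danskin's theorem, the subgradients of $R$ at $\bm e_0$ are exactly the vectors $-\sum_\ell\eta^{(\ell)}a^{(\ell)}\bm\xi^{(\ell)}$ given by worst families.
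Scenario $0$ does not contribute, because $a^{(0)}=0$.
The first coordinate of $\bm q_\ell$ is $\ell$, so \eqref{eq:tau} gives $\sum_{\ell\in[M]}a^{(\ell)}\bm\tau^{(\ell)}=\bm\tau^{(M)}$.
By \eqref{eq:family}, these subgradients are thus a fixed vector plus $-\delta\bm\Phi(\bm\nu\circ\bm\tau^{(M)})$, with $\bm\nu\in\mathcal N$.
Entry $2J+i$ of $\bm\Phi(\bm\nu\circ\bm\tau^{(M)})$ equals $\bm f_i^\top\bm\nu$.
Consequently, for a fixed $\bar{\bm v}\in\mathbb R^n$,
\[
\partial\varphi(\bm0)=\bigl\{\bar{\bm v}-\delta(\bm f_i^\top\bm\nu)_{i\in[n]}\bigm|\bm\nu\in\mathcal N\bigr\}.
\]

Consider the set
\[
\mathcal G\coloneqq\{\bm v\in\mathbb R^n\mid\varphi(\bm y)\ge\varphi(\bm0)+(\bar{\bm v}+\bm v)^\top\bm y\ \text{ for all }\bm y\in Y\}.
\]
It is an affine preimage of $P(\mathcal E(\bm z))$.
The normal cone of $Y$ at $\bm0$ is the nonpositive orthant, so the sum rule for subdifferentials gives
\[
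\mathcal G=\bigl\{-\delta(\bm f_i^\top\bm\nu)_{i\in[n]}-\bm r\bigm|\bm\nu\in\mathcal N,\ \bm r\ge\bm0\bigr\}.
\]
By \eqref{eq:C} and \eqref{eq:bipolar},
\[
\mathcal C=\{\bm y\in\mathbb R^n\mid-\bm y^\top\bm v\ge0\ \text{ for all }\bm v\in\mathcal G\}.
\]
Thus $\mathcal C$ is a linear preimage of $P(\mathcal G)$.
Since $\sxdeg(\mathcal E(\bm z))\ge1$, two applications of Lemma~\ref{lem:sch}(a,b) give $\sxdeg(\mathcal C)\le\sxdeg(\mathcal E(\bm z))$.
\qed

\end{document}
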